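# The Cost of Replacing a Dynamic Extension by Finite-Order State Feedback for Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent infinite-dimensional controller turns coupled one-dimensional diffusion-reaction equations with distinct diffusion coefficients into decoupled equations with a common coefficient. This paper determines the cost of doing without the controller PDEs. Suppose that a stabilizing linear time-invariant state feedback with $N$ states reproduces the stable decoupled transfer matrix up to an $H^\infty$ error $\varepsilon=e^{-k}$. For large $k$ and $N$ up to a small multiple of $k$, the logarithm of the least possible gain from actuator and sensor noise to the output is
$$k^{3/2}\Big(1+\frac{N}{\log(k/(N+1))}\Big)^{-1/2},$$
up to constant factors that depend on plant and target. In particular, static feedback reaches every accuracy, but its least noise gain is $\exp\Theta(\log^{3/2}(1/\varepsilon))$. For a noise gain polynomial in $1/\varepsilon$, an order proportional to $\log(1/\varepsilon)$ is necessary and sufficient.

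**Keywords:** parabolic systems, dynamic controllers, model matching, fundamental limitations

## I. INTRODUCTION

Backstepping provides static state feedback for coupled diffusion-reaction systems with constant [2] and spatially varying coefficients [3], [4]. If the diffusion coefficients are distinct, the target system inherits them and in general contains a coupling that the designer cannot choose. Building on designs for hyperbolic systems [5], [6], Gehring, Schwämmle, Irscheid and Deutscher [1] removed both restrictions by placing $n-1$ heat equations in the controller. Their closed loop can be made to consist of $n$ independent equations, all with the smallest diffusion coefficient of the plant.

A digital implementation has finitely many states. This raises the question of how many are needed, and whether the extension can be dropped if a small error is accepted.

For finite-dimensional plants, exact decoupling and model matching are governed by structural invariants [7]–[9], which have counterparts for delay systems [10]. High-gain feedback can solve some problems approximately that have no exact solution [11]. For infinite-dimensional systems, there are rates of rational approximation [12] and convergence results for approximated feedback laws [13]. These do not answer the question, because state feedback can move infinitely many plant modes and use them as a filter. The closest precedents for our method are the band-limited approximation problem of Krein and Nudelman [14] and the waterbed argument of Francis and Zames [15]. In both, accuracy on one frequency band forces growth elsewhere.

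We prove matching lower and upper bounds on the logarithm of the noise gain, for every plant of the class in [1] and every stable decoupled target considered there. They hold for linear time-invariant controllers, small tolerances $\varepsilon$, and orders up to a small multiple of $\log(1/\varepsilon)$. The upper bound shows that the dynamic extension can be omitted at any positive tolerance. The lower bound shows that every way of doing so amplifies noise faster than any power of $1/\varepsilon$. We know of no earlier bound of either kind for this problem.

*Notation:* $\mathbb C_+$ is the closed right half-plane and $\|\cdot\|_\infty$ is the supremum norm on it. We write $\rho=\sqrt s$ with $\operatorname{Re}\rho\ge0$, so $|\rho|\le\sqrt2\operatorname{Re}\rho$ on $\mathbb C_+$. The parabola $\Gamma_\gamma=\{\operatorname{Re}\rho=\gamma\}$ is oriented upwards, and its inside is the region to its left. A function is *real* if it commutes with complex conjugation. Positive constants $c,C$ depend only on plant and target, or on the fixed parameters of a lemma. Numbered constants are local to their section. The relation $a\asymp b$ means $cb\le a\le Cb$.

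## II. SYSTEM DESCRIPTION AND OBJECTIVE

### A. System Definition

Consider, for $z\in[0,1]$ and $n\ge2$,
$$
\begin{aligned}
\partial_tx&=\Lambda(z)\partial_z^2x+A(z)x, & y(t)&=x(0,t),\\
\partial_zx(0,t)&=Q_0x(0,t), & \partial_zx(1,t)&=Q_1x(1,t)+u(t),
\end{aligned}\tag{1}
$$
with $x(z,t),u(t)\in\mathbb R^n$. As in [1], $\Lambda=\operatorname{diag}(\lambda_i)$ is $C^2$ with $\lambda_1>\dots>\lambda_n>0$, $A$ is $C^1$, and $Q_0,Q_1$ are arbitrary. Define the diffusion lengths
$$\ell_i=\int_0^1\lambda_i^{-1/2}\,dz,\qquad L=\operatorname{diag}(\ell_i),\qquad \ell_{\rm tot}=\sum_i\ell_i .$$

The decoupled targets of [1] are
$$\partial_t\chi=\lambda_n(z)\partial_z^2\chi+B(z)\chi,\qquad \partial_z\chi(0,t)=B_0\chi(0,t),\qquad \partial_z\chi(1,t)=v(t),\tag{2}$$
with real diagonal $B\in C^1$ and $B_0$. We assume that (2) is exponentially stable. Its transfer matrix from $v$ to $\chi(0,\cdot)$ is $T=\operatorname{diag}(1/q_i)$. By Sturm–Liouville theory, each $q=q_i$ satisfies
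$$q(s)=q(0)\prod_{m\ge1}\Big(1+\frac s{\mu_m}\Big),\qquad |q|\asymp(1+|\rho|)e^{\ell_n\operatorname{Re}\rho}\ \text{ on }\mathbb C_+,\tag{3}$$
where $0<\mu_1<\mu_2<\cdots$ and $\mu_m/m^2\to(\pi/\ell_n)^2$.

### B. Finite-Order State Feedback

A controller of order $N\ge0$, subject to actuator noise $d$ and sensor noise $\eta$, has the form
$$
\begin{aligned}
\dot w&=A_cw+B_c(x+\eta)+E_cv,\qquad w(t)\in\mathbb R^N,\\
u&=C_cw+F(x+\eta)+D_cv+d .
\end{aligned}\tag{4}
$$
The real operators $B_c,F$ are bounded on $H^1(0,1)^n$. This admits integrals and point values of the state, and hence static backstepping laws and spatial discretizations of the controller in [1].

The trace inequality $|x(z)|^2\le C\|x\|_{L^2}\|x\|_{H^1}$ shows that the closed loop is defined by a sectorial form on $H^1\times\mathbb C^N$. It therefore generates an analytic semigroup and has compact resolvent. Thus (4) is exponentially stabilizing if and only if there is no closed-loop eigenvalue in $\mathbb C_+$.

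In that case write $y=Gv+G_dd+G_\eta\eta$ in the Laplace domain, and define the *noise gain*
$$M=\|G_d\|_\infty+\|G_\eta\|_\infty ,$$
with $\eta$ measured in $H^1$. It does not depend on the coordinates of $w$. Let
$$M^*(\varepsilon,N)=\inf\{M:\ (4)\text{ is stabilizing, has order}\le N,\ \|G-T\|_\infty\le\varepsilon\}.$$

Throughout,
$$\varepsilon=e^{-k},\qquad k\ge k_0,\qquad 0\le N\le c_0k,\qquad \kappa=\log\frac k{N+1}.\tag{5}$$
The constants $k_0$ and $c_0$ depend on plant and target and are chosen last. Hence $k$ and $\kappa$ may be assumed as large as needed. The objective is to prove
$$\boxed{\ \log M^*(\varepsilon,N)\asymp r_*(k,N):=\frac{k^{3/2}}{\sqrt{1+N/\kappa}}\ }\tag{6}$$

### C. High-Frequency Behavior

Let the matrix $X(s)=X(\cdot,s)$ solve $\Lambda X''+AX=sX$ with $X(0,s)=I$ and $X'(0,s)=Q_0$. Put $P(s)=X'(1,s)-Q_1X(1,s)$. Both are real entire functions of $s$, and (1) reads
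$$x=X(s)y,\qquad u=P(s)y .$$
Let $\mathcal A$ be the generator of (1) on $L^2$ for $u=0$. The next lemma uses the classical asymptotic method of [16].

**Lemma 1.** *On $\mathbb C$, $\|P\|\le C(1+|\rho|)e^{\ell_n\operatorname{Re}\rho}$. Moreover, there is $\gamma\ge1$ such that on $\Pi=\{\operatorname{Re}\rho\ge\gamma\}$*
$$P=\rho\,Ve^{\rho L}U,\qquad \|XP^{-1}\|_{H^1}\le C,\qquad \|(s-\mathcal A)^{-1}\|_{L^2\to H^1}\le C.\tag{7}$$
*Here $U=I+O(1/\rho)$ is real, analytic and unit lower triangular, and $V^{\pm1}=V_\infty^{\pm1}+O(1/\operatorname{Re}\rho)$ for a positive diagonal matrix $V_\infty$. On $\Pi\cap\mathbb C_+$,*
$$U_{nj}=\sqrt{\lambda_n(0)}\,(Q_0)_{nj}/\rho+O(\rho^{-2}),\qquad j<n.\tag{8}$$

*Proof.* The matrices $\xi_\pm=X\pm\rho^{-1}\Lambda^{1/2}X'$ satisfy
$$\xi_\pm'=\pm\rho\Lambda^{-1/2}\xi_\pm\pm\tfrac14\Lambda'\Lambda^{-1}(\xi_+-\xi_-)\mp\tfrac1{2\rho}\Lambda^{-1/2}A(\xi_++\xi_-).$$
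Gronwall's inequality gives the first claim.

Let $\xi=\operatorname{col}(\xi_+,\xi_-)$, $J=\operatorname{diag}(\Lambda^{-1/2},-\Lambda^{-1/2})$ and $\Theta=(\Lambda\Lambda(0)^{-1})^{1/4}$. Choose the off-diagonal matrix $Z\in C^1$ such that $ZJ-JZ$ is the off-diagonal part of the coefficient of $\rho^0$. It links only equal components of $\xi_+$ and $\xi_-$. The substitution $\xi=(I+Z/\rho)\operatorname{diag}(\Theta,\Theta)\tilde\xi$ gives $\tilde\xi'=(\rho J+\tilde A/\rho)\tilde\xi$, with $\tilde A$ bounded for large $|\rho|$.

This system has a fundamental matrix $Y\exp(\rho\int_0^zJ)$, where
$$Y_{ij}(z)=\delta_{ij}+\frac1\rho\int_{z_{ij}}^ze^{\rho\int_\zeta^z(J_i-J_j)}(\tilde AY)_{ij}\,d\zeta ,$$
with $z_{ij}=1$ if $J_i>J_j$ and $z_{ij}=0$ otherwise. For large $\gamma$ this is a contraction. Its solution is analytic in $\rho$ and equals $I+O(1/\rho)$. Its off-diagonal entries are $O(1/(|\rho|\operatorname{Re}\rho))$.

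In this basis, the initial values $\xi_\pm(0)=I\pm\Lambda(0)^{1/2}Q_0/\rho$ have coefficient matrices $a_\pm=I+O(1/\rho)$, and $(a_+)_{nj}$ has the expansion (8). The function $\xi a_+^{-1}e^{-\rho L}$ is uniformly bounded. At $z=1$ it equals $\operatorname{col}(\Theta(1),0)+O(1/\operatorname{Re}\rho)$. Hence
$$P=\rho\,\big(V_\infty+O(1/\operatorname{Re}\rho)\big)e^{\rho L}a_+,\qquad V_\infty=\tfrac12\Lambda(1)^{-1/2}\Theta(1),$$
and $XP^{-1}$, $X'P^{-1}$ are bounded.

Factor $a_+=\tilde UU$ with $\tilde U$ upper triangular and $U$ unit lower triangular. Since the $\ell_i$ increase, $e^{\rho L}\tilde Ue^{-\rho L}=I+O(1/\rho)$. This gives the factorization, and $U_{nj}=(a_+)_{nj}/(a_+)_{nn}$ gives (8).

Finally, test $(s-\mathcal A)x=f$ with $\Lambda^{-1}x$, multiply by $\bar\rho$ and take real parts. With $\mathcal E^2=|s|\|x\|^2+\|x'\|^2$, the trace inequality gives $\mathcal E^2\operatorname{Re}\rho\le C(\|f\|\mathcal E+\mathcal E^2)$. For large $\gamma$, the resolvent bound follows. ∎

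## III. LOWER BOUND

In this section, $T$ may be any matrix function that is bounded and continuous on $\mathbb C_+$, analytic in its interior, and satisfies
$$ce^{-C\operatorname{Re}\rho}\le|\det T|\le Ce^{-(\ell_{\rm tot}+\delta)\operatorname{Re}\rho}\quad\text{on }\mathbb C_+\tag{9}$$
for some $\delta>0$. By (3), the targets (2) qualify with $\delta=\sum_i(\ell_n-\ell_i)$. This is the total diffusion length of the extension in [1].

The idea is simplest for $N=0$. The ratio $\det T/\det G$ is exponentially close to one for $|s|\lesssim k^2$. Stability makes its logarithm analytic, and this propagates the closeness along the real axis up to $s\approx k^3$. On the other hand, the missing length $\delta$ forces the ratio to decay once $\sqrt s$ is much larger than $\log M$.

We use the three-lines theorem, the two-constants theorem and Bernstein's lemma [17]. The last one implies that a polynomial $\nu$ of degree at most $N$ satisfies, for every real interval $\mathcal I$,
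$$|\nu(s)|\le\big(4+4\operatorname{dist}(s,\mathcal I)/|\mathcal I|\big)^N\max_{\mathcal I}|\nu| .\tag{10}$$

### A. Characteristic Function

Fix a stabilizing controller of order $N$ with $\|G-T\|_\infty\le e^{-k}$. A controller of lower order can be padded with stable states. Define
$$\Delta(\sigma,s)=\det\begin{pmatrix}P(s)-FX(s)&-C_c\\-B_cX(s)&\sigma I-A_c\end{pmatrix},\qquad \nu(s)=\det\begin{pmatrix}D_c&-C_c\\E_c&sI-A_c\end{pmatrix}.$$
Both $\nu$ and $\Delta(\cdot,s)$ are polynomials of degree at most $N$. The zeros of $\Delta(s):=\Delta(s,s)$ are the closed-loop eigenvalues, so none lies in $\mathbb C_+$. Cramer's rule for the equations in $(y,w)$ gives
$$\det G=\frac\nu\Delta,\qquad \det\big(G_d(\sigma)P(s)-G_\eta(\sigma)X(s)\big)=\frac{\Delta(\sigma,s)}{\Delta(\sigma)} .$$
Factor out $P(s)$ and use (7) on $\Pi$, and use compactness on the rest of $\mathbb C_+$. This yields
$$|\Delta(\sigma,s)|\le CM^n|\Delta(\sigma)|(1+|\rho|)^ne^{\ell_{\rm tot}\operatorname{Re}\rho},\qquad\sigma,s\in\mathbb C_+.\tag{11}$$

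We have $|\det G-\det T|\le Ce^{-k}$. By (9), there is $c_1\in(0,1]$ such that, with $\sigma_0=c_1k^2$,
$$\Big|\frac{\det T}{\det G}-1\Big|\le e^{-k/2},\qquad|\det G|\ge e^{-k}\qquad(s\in\mathbb C_+,\ |s|\le\sigma_0).\tag{12}$$
Divide $\nu$ and $\Delta$ by a common constant so that $\max_{[0,\sigma_0]}|\nu|=1$. Then $|\Delta|\le e^k$ on $[0,\sigma_0]$.

The function $f=\Delta\det T$ has no zero in $\mathbb C_+$. Apply (10) to $\Delta(\cdot,s)$ on $[0,\sigma_0]$ and use (9), (11) and $N\le k$:
$$|f(s)|\le CM^ne^k\Big(4+\frac{4|s|}{\sigma_0}\Big)^{k}(1+|\rho|)^ne^{-\delta\operatorname{Re}\rho}\le e^{\,r-\frac\delta2\operatorname{Re}\rho},$$
where
$$r=n\log^+M+C_1k\tag{13}$$
with a suitable $C_1\ge1$. An analytic branch of $\varphi=(e^{-r}f)^{1/r}$ therefore satisfies
$$|\varphi|\le e^{-\delta\operatorname{Re}\rho/(2r)}\le1 .$$

By (10), some $s_1\in[r^2,2r^2]$ has $|\nu(s_1)|\ge8^{-N}$. Since $f=\nu\det T/\det G$ and $G$ is bounded, $|f(s_1)|\ge e^{-Cr}$. Thus $|\varphi(s_1)|\ge c_2$ for a constant $c_2$. Fix a constant $b\ge4$ with $e^{-\delta\sqrt b/2}\le c_2/2$, so that $|\varphi(br^2)|\le c_2/2$.

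### B. Propagation of Smallness

Use the variable $\zeta=2br^2/s$, and let primes denote $d/d\zeta$. The last two estimates give a point $\zeta_0\in[2,2b]$ with $|\varphi'(\zeta_0)|\ge c$. Cauchy's estimate gives $|\varphi'|\le1$ for $\operatorname{Re}\zeta\ge1$.

Put $R=2br^2/\sigma_0\ge2b$, and let $b\le a\le R$. The three-lines theorem on $1\le\operatorname{Re}\zeta\le3a$ gives a point $\zeta_1$ with
$$\operatorname{Re}\zeta_1=3a,\qquad|\varphi'(\zeta_1)|\ge e^{-Ca}.\tag{14}$$
Let $\mathcal B$ be the disc of radius $a$ about $\zeta_1$.

Let $\zeta_j$ be the images of the nonzero roots of $\nu$, so that $\nu'/\nu=\sum_j(\zeta-\zeta_j)^{-1}-(\deg\nu)/\zeta$. Define
$$\beta=\prod_{\operatorname{Re}\zeta_j>0}\frac{\zeta-\zeta_j}{\zeta+\bar\zeta_j},\qquad \Psi=\beta\Big(\varphi'-\frac\varphi r\frac{\nu'}\nu\Big)=\frac{\beta\varphi}r\,\frac{(f/\nu)'}{f/\nu}.$$
For $\operatorname{Re}\zeta\ge1$ we have $|\beta\nu'/\nu|\le2N\le2r$. Hence $\Psi$ is analytic there and $|\Psi|\le3$. If also $|\zeta|\ge2R$, then (12) and Cauchy's estimate give $|\Psi|\le3e^{-k/2}$.

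Seen from any point of $\mathcal B$, the set $\{\operatorname{Re}\zeta=1,\ |\operatorname{Im}\zeta|\ge2R\}$ has harmonic measure at least $\frac2\pi\arctan\frac a{2R}$ in this half-plane. By the two-constants theorem,
$$|\Psi|\le3e^{-cka/R}\quad\text{on }\mathcal B.\tag{15}$$

**Theorem 1 (Lower bound).** *Let $T$ satisfy (9). There are $k_0,c_0,c>0$ such that, in the range (5), every stabilizing controller (4) of order at most $N$ with $\|G-T\|_\infty\le e^{-k}$ has $\log M\ge c\,r_*(k,N)$.*

*Proof.* Consider the three nonnegative functions $-\log|\varphi'|$, $-\log|\beta|$ and $|\nu'/\nu|$ on $\mathcal B$. The first is superharmonic, so its area mean is at most $Ca$ by (14). The other two have means at most $CN$. Indeed, each factor of $\beta$ contributes at most $\log(1+8a/|\zeta-\zeta_j|)$, and the mean of $|\zeta-\zeta_*|^{-1}$ is at most $2/a$ for every $\zeta_*$.

By Markov's inequality, at some point of $\mathcal B$ all three functions are at most four times these bounds. At that point, the definition of $\Psi$ and (15) give
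$$e^{-C_2a}\le3e^{C_2N-cka/R}+C_2N/r .$$

Choose $a=\min\{R,\kappa/(2C_2)\}$, which is at least $b$. Since $N/r\le e^{-\kappa}$, the last term is at most half of the left-hand side. Taking logarithms,
$$\frac kR\le C\Big(1+\frac Na\Big)\le C\Big(1+\frac N\kappa\Big)+\frac{CN}R .$$
For small $c_0$, the last term is absorbed on the left. As $R\asymp r^2/k^2$, this proves $r\ge c\,r_*$.

Finally, $r_*/k\ge e^{\kappa/2}$, so the term $C_1k$ in (13) is at most $c\,r_*/2$. ∎

Under a generic condition on the boundary coupling, the cost persists for a much larger class of decoupled targets.

**Corollary 1.** *Let $(Q_0)_{nj}\ne0$ for all $j<n$. Let $T$ be diagonal, bounded and analytic as above, with $|\det T|\ge ce^{-C\operatorname{Re}\rho}$ on $\mathbb C_+$. If $T$ can be produced with bounded control effort, that is, $\|PT\|_\infty<\infty$, then the conclusion of Theorem 1 holds.*

*Proof.* By (7), $\rho e^{\ell_n\rho}U_{nj}T_{jj}$ is bounded on $\Pi\cap\mathbb C_+$. By (8) and $U_{nn}=1$, every $j$ satisfies $|T_{jj}|\le Ce^{-\ell_n\operatorname{Re}\rho}$. Hence (9) holds. ∎

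## IV. DESIGN OF FINITE-ORDER CONTROLLERS

We return to the targets (2). The design has four steps:

1. A rational equalizer is constructed whose poles are eigenvalues of the target.
2. The low modes of the target are joined to high modes with the density of the plant, and the equalizer removes the resulting distortion.
3. These scalar functions are completed to a triangular matrix that is compatible with the plant and has an almost diagonal inverse.
4. This matrix is realized, up to a small error, by a bounded state feedback.

We repeatedly use the integral from Hermite's interpolation formula [18],
$$\mathcal C_\Gamma[\Phi;W](s)=\frac{W(s)}{2\pi i}\int_\Gamma\frac{\Phi(\sigma)}{W(\sigma)}\frac{d\sigma}{\sigma-s}.$$
Here $\Gamma$ is positively oriented, and $\Phi$ and $W\neq0$ are analytic near it. The inner branch exceeds the outer branch by $\Phi$. Thus $\mathcal C_\Gamma-\Phi\mathbf 1_{\rm in}$ and $\mathcal C_\Gamma+\Phi\mathbf 1_{\rm out}$ are analytic across $\Gamma$. They do not change when $\Gamma$ is moved through a region where $\Phi/W$ is analytic.

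### A. Equalizer

**Lemma 2.** *Let $\mu_m$ be as in (3), and fix $c_h,C_h>0$. There is $C_*$ with the following property. Let the integer $K$ and the positive numbers $S,r$ satisfy*
$$K\ge C_*,\qquad S\ge C_*K^2,\qquad r^2\ge C_*KS.\tag{16}$$
*Let $h$ be real and analytic on $|s|\le c_hr^2$, with $|h(s)|\le C_h|s|/r$. Then there is a real proper rational function $Q$, with only simple poles at points $-\mu_m$ with $S<\mu_m\le c_hr^2$, such that*

*(a) $\big|\log|Q|\big|\le1+C\min\{|s|,KS\}/r$ on $\mathbb C_+$;*

*(b) $Qe^h=e^{\tilde h}$ on $|s|\le S$, where $\tilde h$ is real and analytic with $|\tilde h|\le r2^{-K}$.*

*Proof.* It suffices to obtain (b) on a disc $|s|\le c_1S$ and then to replace $S$ by $S/c_1$. Put $\Sigma=KS$. We may assume $30\Sigma<c_hr^2$.

*A high-pass filter.* By (16), we can select $K$ of the $\mu_m$ in $[3S,4S]$. With these, let
$$\Omega(s)=\prod\frac s{s+\mu_m}.\tag{17}$$
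Then $|\Omega|\le2^{-K}$ for $|s|\le S$, $|\Omega|\le1$ for $\operatorname{Re}s\ge-3S/2$, and $|1/\Omega|\le e^{4\Sigma/|s|}$.

Let $\mathcal D=\{|\Omega|>e^a\}$, poles included, where $a\in[1,2]$ is chosen so that the boundary is smooth. At each point of $\overline{\mathcal D}$, some selected $\mu_m$ satisfies $|1+\mu_m/s|\le1-1/(2K)$. Therefore
$$\operatorname{Re}s\le-\tfrac32S,\qquad|s|^2\le8\Sigma|\operatorname{Re}s|\qquad\text{on }\overline{\mathcal D}.\tag{18}$$
The curve $\partial\mathcal D$ is algebraic of degree $2K$ and lies in $|s|\le8\Sigma$. It meets each line at most $2K$ times, so its length is at most $CK\Sigma$.

The set $\mathcal D$ contains the disc $|s+\Sigma/2|\le\Sigma/4$. On that disc, $\operatorname{Re}(1/s)\le-4/(3\Sigma)$ and $|1/s|\le4/\Sigma$. The inequality
$$\log|1+\xi|\le\operatorname{Re}\xi+|\xi|^2/2\tag{19}$$
then gives $\log|\Omega|\ge4-128/K>2$.

*The logarithm of the equalizer.* On a circle of radius between $10\Sigma$ and $30\Sigma$, define
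$$g=\mathcal C\Big[h;\frac{s^2\Omega}{s+\Sigma/2}\Big]-h\mathbf 1_{\rm in}.$$
This is a real proper rational function with all poles in $\mathcal D$. On the circle, the quotient under the integral is $O(1/r)$. Using the radii $30\Sigma$ and $10\Sigma$, respectively, we obtain for $s\notin\mathcal D$
$$|g+h|\le\frac{C|s|^2|\Omega|}{r\Sigma}\quad(|s|\le20\Sigma),\qquad|g|\le\frac{C\Sigma}r\quad(|s|\ge20\Sigma).\tag{20}$$
For $|s|\le20\Sigma$ we also have $h=h'(0)s+O(|s|^2/(r\Sigma))$, with real $h'(0)=O(1/r)$. Hence, outside $\mathcal D$,
$$|\operatorname{Re}g|\le\frac Cr\vartheta(s),\qquad\vartheta(s):=\min\{|\operatorname{Re}s|+|s|^2/\Sigma,\ \Sigma\}\le2\min\{|s|,\Sigma\}.\tag{21}$$

*Exponentiation.* Let $b=\prod(1+s/\mu_m)^{-1}$, taken over all $\mu_m\in[16\Sigma,30\Sigma]$. The number of factors is $\asymp\sqrt\Sigma$. Estimating each factor gives
$$
\begin{aligned}
\log|b|&\le-c\,\vartheta(s)/\sqrt\Sigma&&\text{on }\mathbb C_+,\\
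\log|b|&\ge c\,|\operatorname{Re}s|/\sqrt\Sigma&&\text{on }\partial\mathcal D,\\
\log|b|&\le C|s|/\sqrt\Sigma&&\text{for }|s|\le S.
\end{aligned}
$$
The second line uses (18) and (19). By (18), we also have $\vartheta\le9|\operatorname{Re}s|$ on $\partial\mathcal D$.

Since $r/\sqrt\Sigma\ge\sqrt{C_*}$, the first two bounds dominate (21) for large $C_*$. Put $\omega=S/\sqrt\Sigma\ge\sqrt K$. For suitable constants $c_2>0$ and $0<c_1\le1$,
$$|be^{-g}|\le1\ \text{ on }\mathbb C_+,\qquad|e^g/b|\le e^{-2c_2\omega}\ \text{ on }\partial\mathcal D,\qquad|be^{-g}|\le e^{c_2\omega}\ \text{ for }|s|\le c_1S.$$

Now set
$$Q=\mathcal C_{\partial\mathcal D}[e^g;b\Omega]+e^g\mathbf 1_{\rm out}.$$
Its only singularities are poles of $b\Omega$, and it is bounded at infinity. It is thus a rational function of the required form.

The set $\mathbb C_+\cup\{|s|\le c_1S\}$ has distance at least $S/2$ from $\partial\mathcal D$. On this set, for large $C_*$,
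$$|Qe^{-g}-1|\le CK^2e^{-c_2\sqrt K}|\Omega|\le|\Omega|/2 .$$
Together with (21) this proves (a), and together with (20) it proves (b). ∎

### B. Scalar Channels

**Lemma 3.** *In the range (5), there is an integer $r$ with $k\le r\le Cr_*(k,N)$ such that the following holds for each pair $(q,\ell)=(q_i,\ell_i)$. There are a real entire function $p$, a real stable proper rational function $f$ of degree at most $N$, and $\alpha\in\mathbb R$ with*
$$\|f/p-1/q\|_\infty\le e^{-2k},\qquad\|f\|_\infty\le e^{Cr},\tag{22}$$
$$
\begin{aligned}
|p|&\le e^{Cr}(1+|\rho|)e^{\ell\operatorname{Re}\rho}&&\text{on }\mathbb C,\\
|p|&\ge e^{-Cr}(1+|\rho|)e^{\ell\operatorname{Re}\rho}&&\text{on }\mathbb C_+,\\
\big|p/(\rho e^{\ell\rho})-\alpha\big|&\le e^{Cr}/\operatorname{Re}\rho&&\text{on }\Pi .
\end{aligned}\tag{23}
$$
*In particular, $e^{-Cr}\le|\alpha|\le e^{Cr}$.*

*Proof.* For an integer $r\ge k$, put
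$$p_0=q(0)\Big(1+\frac s{r^2}\Big)\prod_{m\le r}\Big(1+\frac s{\mu_m}\Big)\prod_{m>r}\Big(1+\frac{\ell^2s}{\pi^2m^2}\Big),\qquad\hat p_0=\Big(1+\frac s{r^2}\Big)^Np_0 .$$
Since $N\le r$ and $\sum_{m>r}m^{-2}\le1/r$, the function $h=\log(\hat p_0/q)$ satisfies the hypothesis of Lemma 2 with uniform constants. Take $c_h$ so small that $\mu_m\le c_hr^2$ implies $m\le r$. Then every pole of $Q$ is a zero of $p_0$.

On $\mathbb C_+$, the modulus $|1+s/\mu|$ is at least one and decreases with $\mu$. Comparison with $\prod_m(1+s/(Cm^2))$ gives $|\hat p_0|,|q|\ge ce^{2c_3|\rho|}$ for a constant $c_3$. We have $\min\{|s|,KS\}\le\sqrt{KS}\,|\rho|$. After enlarging $C_*$, Lemma 2(a) therefore yields
$$|Q\hat p_0|\ge ce^{c_3|\rho|}\quad\text{on }\mathbb C_+.\tag{24}$$

Use common constants for all channels. Set $K_1=\lceil(4+6/c_3)k\rceil$ and $S_1=C_*K_1^2$. In both cases below we take $r=\lceil\sqrt{C_*KS}\rceil$.

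*Case $N<\kappa$.* Here $r_*\asymp k^{3/2}$, so we may replace $N$ by $0$. Take $K=K_1$, $S=S_1$, $p=Qp_0$ and $f=1$. Then $r\asymp k^{3/2}$. For $s\in\mathbb C_+$ with $|s|\le S_1$, Lemma 2(b) gives $|1/p-1/q|\le Cr2^{-K_1}$. On the rest of $\mathbb C_+$, both $1/p$ and $1/q$ are $O(e^{-c_3K_1})$. This proves (22).

*Case $N\ge\kappa$.* Take
$$K=\lceil3\kappa\rceil,\qquad S_2=4K_1S_1/N\ge16S_1,\qquad S=e^4S_2 .$$
Then (16) holds and $k\le r\asymp k^{3/2}\sqrt{\kappa/N}\asymp r_*$. Moreover, $r/N\le C\sqrt\kappa\,e^{3\kappa/2}\le2^K$. Hence $|\tilde h|\le N$ on $|s|\le S$.

Let $\nu$ be the Taylor polynomial of degree $N$ of $e^{\tilde h}$. The $j$th Taylor coefficient of $e^{\tilde h}$ is at most $e^NS^{-j}$ in modulus. Consequently, $\Phi=\nu e^{-\tilde h}-1$ satisfies $|\Phi|\le e^{-2N}/50$ on $|s|\le S_2$.

Let $\Omega_1$ be the filter (17) for $(K_1,S_1)$. Then $|1/\Omega_1|\le e^{2N}$ for $|s|\ge S_2/2$. On a circle of radius between $S_2/2$ and $S_2$, define the proper rational function
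$$\hat Q=1+\Phi\mathbf 1_{\rm in}-\mathcal C[\Phi;\Omega_1].$$
Use the radius $S_2$ if $|s|\le3S_2/4$, and $S_2/2$ otherwise. This gives
$$|\hat Q-1|\le\tfrac1{10}\ \text{ on }\mathbb C_+,\qquad|\hat Q-\nu e^{-\tilde h}|\le2^{-K_1}\ \text{ for }|s|\le S_1 .$$
The poles of $\hat Q$ are simple. They are zeros of $p_0$ and differ from the poles of $Q$. Set
$$p=\hat QQp_0,\qquad f=\nu/(1+s/r^2)^N .$$

Let $s\in\mathbb C_+$. If $|s|\le S_1$, then $f/p=\nu e^{-\tilde h}/(\hat Qq)=1/q+O(2^{-K_1})$. If $|s|\ge S_1$, then for small $c_0$
$$|\nu|\le e^{2N}\max\{1,|s|/S\}^N\le e^{4N|\rho|/\sqrt{S_1}}\le e^{c_3|\rho|/2}.$$
By (24), both $f/p$ and $1/q$ are then $O(e^{-c_3K_1/2})$. Also, $\|f\|_\infty\le e^{2N}(r^2/S)^N\le e^{4r}$, because $N\le\sqrt S$. This proves (22).

*Growth of $p$.* In both cases, write
$$p=\Big(1+\frac s{r^2}\Big)\frac{\sinh\ell\rho}{\ell\rho}\,\tilde Q .$$
The function $\tilde Q$ is proper and rational, with at most simple poles at $-a_m=-(\pi m/\ell)^2$, $m\le r$. Lemma 2(a) and $\mu_m\asymp a_m$ give $\big|\log|\tilde Q|\big|\le Cr$ on $\mathbb C_+$. This is the second line of (23).

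Apply the maximum principle to $\tilde Q\prod_{m\le r}(s+a_m)/(s-a_m)$ in the left half-plane. It gives $|\tilde Q|\le e^{Cr}$ for $|s|\ge2a_r$. Schwarz's lemma then gives $|\tilde Q-\tilde Q(\infty)|\le e^{Cr}/|s|$ there. For $|s|\le2a_r$, the maximum principle gives $|p|\le e^{Cr}$. The other two lines of (23) follow, with $\alpha=\tilde Q(\infty)/(2\ell r^2)$. ∎

### C. Decoupling

The next lemma cancels a coupling term at very high frequencies by an entire function that has little effect on the transfer behavior.

**Lemma 4.** *Fix $0<\beta\le\ell$ and $C_0,C_1>0$, and let $r$ be large. Let $\Phi$ be real and analytic on $\Pi$, with $|\Phi|\le e^{C_0r}|s|^{C_0}e^{\ell\operatorname{Re}\rho}$. Then there is a real entire function $\psi$ with*
$$
\begin{aligned}
|\psi|&\le e^{Cr}(1+|s|)^Ce^{\ell\operatorname{Re}\rho}&&\text{on }\mathbb C,\\
|\psi+\Phi|&\le e^{Cr}|s|^Ce^{\beta\operatorname{Re}\rho}&&\text{on }\Pi,\\
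|\psi|&\le e^{-C_1r}e^{(\ell+3\beta)\operatorname{Re}\rho}&&\text{on }\mathbb C_+.
\end{aligned}\tag{25}
$$

*Proof.* Let $\pi a=\ell+2\beta$, $\pi b=\beta$ and $j=\lceil C_0\rceil+2$. For a large integer $K$, define the entire function
$$W=(1+s)^j\,\frac{\sinh\beta\rho}{\beta\rho}\prod_{m\le K}\frac{m^2+a^2s}{m^2+b^2s}.$$
It satisfies
$$|W|\le Ce^{(\ell+3\beta)\operatorname{Re}\rho}\ \text{ on }\mathbb C_+,\qquad|W|\le e^{CK}(1+|s|)^je^{\beta\operatorname{Re}\rho}\ \text{ on }\mathbb C.\tag{26}$$
The first bound follows by comparing factors with the product for $\sinh(\pi a\rho)/(\pi a\rho)$. For the second, each quotient is bounded when $|s|\ge2K^2/b^2$, and the maximum principle covers the remaining disc.

For a lower bound, consider
$$\mathcal J(\xi)=\int_0^1\log\Big|\frac{\tau^2+a^2\xi^2}{\tau^2+b^2\xi^2}\Big|\,d\tau .$$
This function is harmonic for $\operatorname{Re}\xi>0$ and continuous up to the boundary, with $\mathcal J(\infty)=2\log(a/b)>0$. For $t>0$,
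$$\frac d{dt}\int_0^1\log|\tau^2-t^2|\,d\tau=\log\Big|\frac{1+t}{1-t}\Big|>0 .$$
Thus $\mathcal J>0$ on the imaginary axis except at $0$. By the minimum principle, it is also positive in the interior.

For $a^2|\xi|^2\le1/2$, extending the integral to infinity gives
$$
\begin{aligned}
\mathcal J(\xi)&=\pi(a-b)\operatorname{Re}\xi-\int_1^\infty\!\!\int_{b^2}^{a^2}\frac{\tau^2\operatorname{Re}(\xi^2)+t|\xi|^4}{|\tau^2+t\xi^2|^2}\,dt\,d\tau\\
&\ge(\ell+\beta)\operatorname{Re}\xi-8a^2(\operatorname{Re}\xi)^2 .
\end{aligned}
$$
Outside this disc, $\mathcal J$ has a positive minimum. Hence there is a constant $\theta>0$ with $\mathcal J\ge\ell\theta$ on the strip $\theta\le\operatorname{Re}\xi\le2\theta$.

On this strip, the integrand of $\mathcal J$ has a uniformly bounded $\tau$-derivative. By the Riemann sum estimate, the finite product in $W$ has log-modulus $K\mathcal J(\rho/K)+O(1)$. Therefore
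$$|\Phi/W|\le Ce^{C_0r-\beta\theta K}|s|^{-3/2}\qquad(\theta K\le\operatorname{Re}\rho\le\theta K+2).$$

Take $K=\lceil(C_0+C_1+1)r/(\beta\theta)\rceil$ and $\gamma'\in[\theta K,\theta K+2]$, and set
$$\psi=-\mathcal C_{\Gamma_{\gamma'}}[\Phi;W]-\Phi\mathbf 1_{\rm out}.$$
For a given $s$, choose $\gamma'$ with $|\gamma'-\operatorname{Re}\rho|\ge1$. Then $|\sigma-s|\ge1$ on the contour, so the first term has modulus at most $Ce^{-(C_1+1)r}|W|$.

The term $\Phi$ appears in $\psi$ only if $\operatorname{Re}\rho\ge\theta K$. It appears in $\psi+\Phi$ only if $\operatorname{Re}\rho\le\theta K+2$. Together with (26), this proves (25). ∎

Let $r,p_i,f_i,\alpha_i$ be given by Lemma 3 with $\lfloor N/n\rfloor$ in place of $N$. This changes $r_*$ only by a bounded factor. The filter $\mathbf f=\operatorname{diag}(f_i)$ has order at most $N$.

We build a lower triangular entire matrix $D$ with $D_{ii}=p_i$. In row $i$, for $j=i-1,\dots,1$, let $D_{ij}$ be the function $\psi$ of Lemma 4 for
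$$\Phi=\sum_{j<m\le i}D_{im}(U^{-1})_{mj},\qquad\ell=\ell_i,\qquad\beta=\frac{\ell_1}{3n}.$$
The first lines of (23) and (25) justify this recursion. By construction, $(DU^{-1})_{ij}=\psi+\Phi$.

On $\mathbb C_+$, write $D=\operatorname{diag}(p_i)(I+Z)$. Then $Z$ is strictly lower triangular, and $\|Z\|\le e^{(C-C_1)r}e^{3\beta\operatorname{Re}\rho}$ with $C$ independent of $C_1$. The Neumann series of $(I+Z)^{-1}$ has $n$ terms, and $3(n-1)\beta<\ell_1$. For a sufficiently large constant $C_1$, we therefore obtain
$$\|D^{-1}\mathbf f-\operatorname{diag}(f_i/p_i)\|_\infty\le e^{-2r},\qquad\|D^{-1}\|_\infty\le e^{Cr}.\tag{27}$$

Put $D_\infty=\operatorname{diag}(\alpha_i)V_\infty^{-1}$, $E=P-D_\infty^{-1}D$ and $H=EP^{-1}$. Since $DP^{-1}=\rho^{-1}(DU^{-1})e^{-\rho L}V^{-1}$, Lemma 1, (23) and (25) give
$$
\begin{aligned}
\|E\|&\le e^{Cr}(1+|s|)^Ce^{\ell_n\operatorname{Re}\rho}&&\text{on }\mathbb C,\\
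\|H\|&\le e^{Cr}|s|^C&&\text{on }\Pi,\\
\|H\|&\le e^{Cr}|s|^{-1/2}&&\text{on }\Pi\cap\{|\arg s|\le3\pi/4\}.
\end{aligned}\tag{28}
$$
On $\Pi\cap\mathbb C_+$ we also have $|\det(DP^{-1})|\ge e^{-Cr}$. Cramer's rule there, and (27) on the bounded remainder of $\mathbb C_+$, yield
$$\|PD^{-1}\|_\infty\le e^{Cr}.\tag{29}$$

### D. State Feedback Controller

It remains to represent $E$ as a state feedback. The following construction is an approximate parabolic counterpart of the realizability criterion of Hautus and Heymann [8]. For $0<\tau\le1$, define the real operator
$$F_\tau x=\frac1{2\pi i}\int_{\Gamma_\gamma}e^{\tau\sigma}E(\sigma)\big[(\sigma-\mathcal A)^{-1}x\big](0)\,d\sigma .$$
By (7) and (28), it is bounded on $L^2$, with norm at most $e^{Cr}\tau^{-C}$. The control law is
$$u=F_\tau x+D_\infty^{-1}\mathbf f(s)\,v .\tag{30}$$

**Theorem 2 (Upper bound).** *Let $T$ belong to an exponentially stable decoupled target (2). There are $k_0,c_0,C,C_2>0$ such that the following holds in the range (5). The controller (30) with $\tau=e^{-C_2r}$ has order at most $N$, is exponentially stabilizing, and satisfies*
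$$\|G-T\|_\infty\le e^{-k},\qquad\log M\le Cr_*(k,N).$$
*Together with Theorem 1, this proves (6).*

*Proof.* Let $\sigma\in\Pi$. The columns of $X(s)-X(\sigma)P(\sigma)^{-1}P(s)$ satisfy the homogeneous boundary conditions. The operator $\sigma-\mathcal A$ maps this matrix to $(\sigma-s)X(s)$. Evaluation at $z=0$ gives
$$F_\tau X(s)=\frac1{2\pi i}\int_{\Gamma_\gamma}e^{\tau\sigma}\,\frac{E(\sigma)-H(\sigma)P(s)}{\sigma-s}\,d\sigma .$$
The integrand is analytic in $\sigma\in\Pi$.

For $s\in\mathbb C_+$, choose $\gamma'\in\{\gamma,\gamma+2\}$ with $|\gamma'-\operatorname{Re}\rho|\ge1$. By (28), the contour may be moved to the boundary $\Gamma'$ of $\{\operatorname{Re}\sqrt\sigma\ge\gamma',\ |\arg\sigma|\le3\pi/4\}$. On it, $|\sigma-s|\ge c|\sigma|$.

Close $\Gamma'$ to the left for $e^{\tau\sigma}E(\sigma)/(\sigma-s)$, and to the right for $H(\sigma)/(\sigma-s)$. This gives
$$F_\tau X(s)-E(s)=\mathbf 1_{\{\operatorname{Re}\rho<\gamma'\}}(e^{\tau s}-1)E(s)-\frac1{2\pi i}\int_{\Gamma'}\frac{(e^{\tau\sigma}-1)H(\sigma)}{\sigma-s}\,d\sigma\;P(s).$$
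The first term is supported on a fixed bounded set, so its norm is at most $e^{Cr}\tau$. The integral has norm at most
$$e^{Cr}\int_{\Gamma'}\min\{1,\tau|\sigma|\}\,|\sigma|^{-3/2}|d\sigma|\le e^{Cr}\sqrt\tau .$$

Put $\mathcal R=(F_\tau X-E)D^{-1}D_\infty$. By (27) and (29), $\|\mathcal R\|_\infty\le e^{Cr}\sqrt\tau$, with $C$ independent of $\tau$. For large $C_2$, the matrix
$$P-F_\tau X=(I-\mathcal R)D_\infty^{-1}D$$
is therefore invertible throughout $\mathbb C_+$. Since $\mathbf f$ is stable, the closed loop has no eigenvalue there.

The closed-loop transfer functions are
$$G_d=D^{-1}D_\infty(I-\mathcal R)^{-1},\qquad G_\eta=G_dF_\tau,\qquad G=G_dD_\infty^{-1}\mathbf f .$$
Enlarge $C_2$ so that $\|G-D^{-1}\mathbf f\|_\infty\le e^{-2r}$. Then (22) and (27) give
$$\|G-T\|_\infty\le e^{-2k}+2e^{-2r}\le e^{-k}.$$
Finally, $M\le e^{Cr}$ and $r\le Cr_*(k,N)$. ∎

*Remark 1.* The controller states in (30) only filter the reference. Placing them inside the feedback loop therefore cannot improve the order in (6). By (29), formula (6) also remains valid if sensor noise is measured in $L^2$, or if the gain from the noise to $u$ is added to $M$.

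*Remark 2.* Small cross-coupling alone is much cheaper than prescribed dynamics. Omit the equalizer, and use $p_0$ and $f=1$ in each channel, with $r=\lceil k\rceil$. Then (23) still holds. Sections IV-C and IV-D give a static feedback with $M\le\varepsilon^{-C}$ whose off-diagonal transfer functions are at most $\varepsilon$. For the diagonal, the bound $|h|\le C|s|/r$ then guarantees only an error $O(1/\log(1/\varepsilon))$.

## V. EXAMPLE

The example in [1] has $\Lambda=\operatorname{diag}(3,2,1)$, $B=-I$ and $B_0=0$. Thus
$$T(s)=\frac{I}{\sqrt{s+1}\,\sinh\sqrt{s+1}},\qquad\delta=2-\tfrac1{\sqrt2}-\tfrac1{\sqrt3}\approx0.716 .$$
The design in [1] realizes $T$ with two heat equations in the controller. For controllers of finite order, (6) gives the following regimes as $k=\log(1/\varepsilon)\to\infty$.

| Controller order | Order of $\log M^*$ |
|---|---|
| $0\le N\le\log k$ | $k^{3/2}$ |
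| $\log k\le N\le k^{a}$, with $0<a<1$ fixed | $k^{3/2}\sqrt{(\log k)/N}$ |
| $N=\lfloor c_0k\rfloor$ | $k$ |

The first $\log\log(1/\varepsilon)$ states do not change the order of the static cost. At the other end, a bound $M\le\varepsilon^{-m}$ with fixed $m$ implies $r_*\le Cmk$ in the range (5). This forces $N\ge c_m\log(1/\varepsilon)$ for small $\varepsilon$, with some $c_m>0$. By the last row, an order proportional to $\log(1/\varepsilon)$ suffices once $m$ is a large enough constant. The same conclusions hold for every plant (1) and every stable target (2).

## VI. CONCLUDING REMARKS

For a stable decoupled target, the controller PDEs of [1] can be replaced by static feedback at any positive tolerance. The least noise gain is then $\exp\Theta(\log^{3/2}(1/\varepsilon))$, and (6) describes how controller states reduce it to a power of $1/\varepsilon$. The lower bound is caused by the excess diffusion length of the target, which is the length that the dynamic extension supplies.

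The results are asymptotic and concern linear time-invariant controllers. The sharp constant in (6), its dependence on $\delta$, and an upper bound for non-diagonal targets are not determined here.

## REFERENCES

[1] N. Gehring, B. Schwämmle, A. Irscheid, and J. Deutscher, "Backstepping design of dynamic state feedback controllers for parabolic systems," arXiv:2609.17293, 2026.

[2] A. Baccoli, A. Pisano, and Y. Orlov, "Boundary control of coupled reaction-diffusion processes with constant parameters," *Automatica*, vol. 54, 2015.

[3] R. Vazquez and M. Krstic, "Boundary control of coupled reaction-advection-diffusion systems with spatially-varying coefficients," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] J. Deutscher and S. Kerschbaum, "Backstepping control of coupled linear parabolic PIDEs with spatially varying coefficients," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[5] J. Redaud, J. Auriol, and Y. Le Gorrec, "In domain dissipation assignment of boundary controlled port-Hamiltonian systems using backstepping," *Syst. Control Lett.*, 2024.

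[6] N. Gehring, J. Deutscher, and A. Irscheid, "Using dynamic extensions for the backstepping control of hyperbolic systems," preprint, 2025.

[7] P. L. Falb and W. A. Wolovich, "Decoupling in the design and synthesis of multivariable control systems," *IEEE Trans. Autom. Control*, vol. 12, 1967.

[8] M. L. J. Hautus and M. Heymann, "Linear feedback—an algebraic approach," *SIAM J. Control Optim.*, vol. 16, 1978.

[9] C. Commault, J. Descusse, J. M. Dion, J. F. Lafay, and M. Malabre, "New decoupling invariants: the essential orders," *Int. J. Control*, vol. 44, 1986.

[10] R. Rabah and M. Malabre, "Weak structure at infinity and row-by-row decoupling for linear delay systems," *Kybernetika*, vol. 40, 2004.

[11] J. C. Willems, "Almost invariant subspaces: an approach to high gain feedback design, Part I," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[12] K. Glover, J. Lam, and J. R. Partington, "Rational approximation of a class of infinite-dimensional systems II," *Math. Control Signals Syst.*, vol. 4, 1991.

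[13] M. Riesmeier and F. Woittennek, "Late lumping of transformation-based feedback laws for boundary control systems," arXiv:2211.01238, 2022.

[14] M. G. Krein and P. Ya. Nudelman, "Approximation of $L^2(\omega_1,\omega_2)$ functions by minimum-energy transfer functions of linear systems," *Problemy Peredachi Informatsii*, vol. 11, 1975.

[15] B. A. Francis and G. Zames, "On $H^\infty$-optimal sensitivity theory for SISO feedback systems," *IEEE Trans. Autom. Control*, vol. 29, 1984.

[16] G. D. Birkhoff and R. E. Langer, "The boundary problems and developments associated with a system of ordinary linear differential equations of the first order," *Proc. Amer. Acad. Arts Sci.*, vol. 58, 1923.

[17] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[18] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, 1935.
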